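# Running Time Bounds for Traveling Repairman Approximation Schemes on Trees and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for no $c<3/2$ can the traveling repairman problem (TRP) be approximated within a factor $1+\epsilon$ in time $2^{O(1/\epsilon^c)}$ times a polynomial in the input size. The assumption is that 3SAT with $N$ clauses cannot be solved in time $2^{O(N^{1-\alpha})}$ for any $\alpha>0$. The bound holds for the unweighted TRP on subdivided stars, hence on trees and planar graphs, and in the Euclidean plane. These are the three settings of Sitters' approximation schemes. For trees the exponent $3/2$ is tight: we give a deterministic scheme for the weighted problem that runs in time $2^{O((\epsilon^{-1}\log(1/\epsilon))^{3/2})}$ times a polynomial. Under the same assumption, the TRP in the plane is strictly harder to approximate than the traveling salesman problem, for which the factor $2^{O(1/\epsilon)}$ suffices.

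**Key words.** traveling repairman, minimum latency, approximation schemes, lower bounds

**AMS subject classifications.** 68W25, 68Q17, 90C27

## 1. Introduction.

In the traveling repairman problem we are given an origin $r$ and a set $V$ of points in a metric space, with weights $w_v$. We look for a walk from $r$ that minimizes $\sum_v w_vC(v)$, where $C(v)$ is the time of the first visit to $v$. The problem is *unweighted* if all weights are 1. As in [13], points may coincide.

The TRP is $\mathcal{NP}$-hard on trees with edge lengths 0 and 1 [12], which excludes a fully polynomial scheme unless $\mathcal P=\mathcal{NP}$. Arora and Karakostas [2] found quasi-polynomial schemes for trees and the Euclidean plane. Sitters [13] obtained running time $n^{\mathrm{poly}(1/\epsilon)}$ for trees, the plane, and planar graphs. Recently, Skachkov and Dorn [14] improved this to $f(\epsilon)$ times a polynomial for Euclidean spaces of fixed dimension. They also excluded a fully polynomial scheme in the plane unless $\mathcal P=\mathcal{NP}$.

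These schemes all reduce the TRP to a bounded number of traveling salesman (TSP) paths. The TSP is trivial on trees, and in the plane it has a scheme with $f(\epsilon)=2^{O(1/\epsilon)}$ [7]. One might therefore hope for the same dependence for the TRP.

We show that, under the hypothesis below, the exponent of $1/\epsilon$ is at least $3/2$ in all three settings of [13] (Theorem 3.5). For trees we give a matching algorithm (Theorem 4.3). We know of no earlier lower bound for the TRP with an exponent above 1. Together, the two theorems also limit how much the decomposition of [13] can be strengthened (Corollary 5.1).

The exponent has two sources. First, the cost of a tour is the area under a curve, which is convex in our instances. At precision $\epsilon$, such a curve has room for about $1/\sqrt\epsilon$ independent details each time the elapsed time doubles. (A square root of $1/\epsilon$ also governs $\ell_q$-norm load balancing [4].) Second, a path with geometrically spaced points can be served efficiently in essentially two ways. It therefore carries a bit through $1/\epsilon$ doublings. This lets us connect $\epsilon^{-3/2}$ clauses in an arbitrary pattern.

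We use several classical scheduling tools: Smith's rule [16], two-dimensional Gantt charts [6], Sidney's decomposition [11], and the convexity of the quadratic form of Skutella [15]. The algorithm uses the partition of [13] and the replacement of subwalks by TSP paths from [2]. It rounds table entries in the manner of [8]; see also [14].

**The hypothesis.** We use the satisfiability hypothesis of Stearns and Hunt [17] in the following form.

> **(SH)** For no $\alpha>0$ can 3SAT with $N$ clauses be decided in deterministic time $2^{O(N^{1-\alpha})}$.

This is implied by the exponential time hypothesis. We avoid that stronger hypothesis because refutations of it have been claimed; see the discussion in [3]. The reductions themselves are unconditional.

**Outline.** Section 2 gives the reduction for trees. Section 3 adapts it to the plane and derives the running time bound. Section 4 gives the algorithm, and section 5 discusses consequences.

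## 2. A lower bound for trees.

### 2.1. Excursions as jobs.

DEFINITION 2.1. *A* job *$X$ has a length $p_X>0$ and a weight $w_X>0$. Its* mass *is $a_X=\sqrt{p_Xw_X}$ and its* position *is $s_X=\frac12\ln(p_X/w_X)$. For jobs $X,Y$ and a finite family $\mathcal X$ of jobs, let*
$$\langle X,Y\rangle=a_Xa_Ye^{-|s_X-s_Y|}=\min\{p_Xw_Y,p_Yw_X\},\qquad Q(\mathcal X)=\tfrac12\sum_{X,Y\in\mathcal X}\langle X,Y\rangle .$$

We write $a(\mathcal X)$ for the total mass. The *chart* of a sequence of jobs is the polygonal curve through the successive points (elapsed time, remaining weight). If the jobs are sorted by position, then the chart is convex and the area under it is $Q(\mathcal X)$.

A *spider* is a union of paths, called *legs*, that meet only in $r$. Number the points of a leg outward. Let $p_i$ be twice the distance from $r$ to point $i$, and let $\omega_i$ be its weight. A *block* is a nonempty set $B$ of points of one leg. We view it as a job of length $p_{\max B}$ and weight $\sum_{i\in B}\omega_i$.

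LEMMA 2.2. *The optimal value on a spider is $\sum_vw_vd_{r,v}$ plus the minimum, over all partitions $\mathcal X$ of $V$ into blocks, of*
$$\sum_{\{X,Y\}\subseteq\mathcal X,\ X\ne Y}\langle X,Y\rangle=Q(\mathcal X)-\tfrac12\sum_{X\in\mathcal X}a_X^2 .$$

*Proof.* Cut a tour at its visits to $r$. The points first visited in an excursion form a block. The completion time of $v$ is at least $d_{r,v}$ plus the lengths of all earlier blocks, and a block $X$ that precedes $Y$ contributes $p_Xw_Y\ge\langle X,Y\rangle$. Conversely, serving the blocks of a partition in order of position costs at most the stated amount. ∎

LEMMA 2.3. *Let $F:\mathbb R\to\mathbb R$ be continuous and piecewise smooth, with $F$ and $F'$ decaying exponentially. Then*
$$Q(\mathcal X)\ge\sum_{X\in\mathcal X}a_XF(s_X)-\mathcal E(F),\qquad\text{where }\ \mathcal E(F)=\tfrac14\int(F^2+F'^2).$$

*Proof.* Let $g(s)=\sum_{X:s_X\le s}a_Xe^{s_X-s}$. Termwise integration gives $\int g^2=Q(\mathcal X)$ and $\int g(F-F')=\sum_Xa_XF(s_X)$. Now integrate $g^2\ge g(F-F')-\frac14(F-F')^2$ and use $\int FF'=0$. ∎

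### 2.2. Legs with two states.

Fix $\theta=10^{-4}$ and $\Delta=\ln2$. We write $e^{\pm t}$ for a number in $[e^{-t},e^t]$. Every point will get a *price*, which is used only to define and analyze the instance. The total price of a set $B$ is $y(B)$.

On the legs of the next lemma, the blocks $\{j,j+1\}$ are called *regular* and all others *irregular*. The *level* of $\{j,j+1\}$ is $j$.

LEMMA 2.4. *Let $y_1,\dots,y_J>0$ satisfy $y_{i+1}=e^{\pm\theta}y_i$. For $1\le j<J$, let $a_j=e^{\pm\theta}(y_j+y_{j+1})$ and $s_j\in[j\Delta,j\Delta+\theta]$. There is a leg with $J$ points such that*

(i) *block $\{j,j+1\}$ has mass $a_j$ and position $s_j$;*

(ii) *$p_i=e^{\pm3\theta}2^iy_i$ and $\omega_i=\frac43e^{\pm11\theta}2^{-i}y_i$;*

(iii) *every block has its position in $[0,J\Delta]$;*

(iv) *every irregular block $B$ has mass at least $1.01\,y(B)$.*

*Proof.* Set
$$p_1=2y_1,\qquad p_{j+1}=a_je^{s_j},\qquad \omega_J=\tfrac43\,2^{-J}y_J,\qquad \omega_j=a_je^{-s_j}-\omega_{j+1}.$$
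This gives (i) and the first half of (ii), so the $p_i$ increase. The numbers $u_j=2^j\omega_j/y_j$ satisfy $u_j=2e^{\pm3\theta}-\frac12e^{\pm\theta}u_{j+1}$. Downward induction gives $|u_j-\frac43|\le14\theta$, which completes (ii).

Let $B$ have $k$ points, and put $t=\max B$ and $g=t-\min B$. By (ii),
$$1\le p_1\Big/\sum_i\omega_i\le p_B/w_B\le p_t/\omega_t\le4^J,$$
which is (iii). From (ii) and $y_i=e^{\pm g\theta}y_t$ for $i\in B$ we also get
$$\frac{a_B^2}{y(B)^2}\ge\rho\,e^{-(14+3g)\theta},\qquad\text{where }\ \rho=\frac4{3k^2}\sum_{i\in B}2^{t-i}.$$
A singleton has $\rho=4/3$, and an irregular pair has $\rho\ge5/3$. For $k\ge3$ we have $\rho\ge4(2^k-1)/(3k^2)\ge28/27$. This proves (iv) for $g\le5$, since $\frac{28}{27}e^{-29\theta}>1.01^2$. For $g\ge6$ use $\rho\ge\frac43\,2^g/(g+1)^2$. The resulting bound increases with $g$ and exceeds $1.7$ at $g=6$. ∎

For odd $J$, the *even state* of the leg is the partition $\{1\},\{2,3\},\dots,\{J-1,J\}$. The *odd state* is $\{1,2\},\dots,\{J-2,J-1\},\{J\}$.

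### 2.3. The instance.

An *exact formula* consists of $M$ clauses, each a set of two or three variables. A clause is satisfied if exactly one of its variables is true.

LEMMA 2.5. *There are constants $\gamma>0$ and $D$ and a polynomial time map from 3SAT instances with $N$ clauses to exact formulas with $N\le M\le N\log^{O(1)}N$ clauses, in which every variable occurs at most $D$ times. Satisfiable instances map to satisfiable formulas* (yes-formulas). *The others map to formulas in which every assignment violates at least $\gamma M$ clauses* (no-formulas).

*Proof.* Dinur's PCP [5] maps the instance to a 3SAT instance of size $N\log^{O(1)}N$ with perfect completeness and a constant gap. Expander replacement [9] bounds the occurrences, losing a constant factor in size and gap.

Now use the standard reduction to one-in-three satisfiability [10]. Treat $v$ and $\bar v$ as two variables that form a clause. Replace $l_1\vee l_2\vee l_3$ by $\{\bar l_1,g_1,g_2\}$, $\{l_2,g_2,g_3\}$, $\{\bar l_3,g_3,g_4\}$, where the $g_i$ are new. These three clauses can be satisfied exactly when some $l_i$ is true. Take disjoint copies if $M<N$. ∎

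Fix such a formula and let $m=\lceil M^{1/3}\rceil$. The construction has a small constant parameter $\beta>0$. Constants hidden in $O(\cdot)$ do not depend on $\beta$ unless we write $O_\beta(\cdot)$. We assume that $M$ is large in terms of $\beta$.

**Batches.** Color the clauses greedily with $3D$ colors so that clauses of one color are disjoint. Cut the color classes into $S=O(m^2)$ *batches* of at most $m$ clauses. A clause $C$ in batch $b\in\{0,\dots,S-1\}$ gets the even level $j_C=2m+4b$. Put
$$I=\{2m,\dots,2m+4S-1\},\qquad J=4m+4S-1,\qquad H=J\Delta=O(m^2).$$

**Prices and masses.** Each variable $x$ has two legs $P_x$ and $\bar P_x$ with $J$ points each. On both, point $i$ has price
$$y^x_i=\max\Big\{m^{-2}e^{-\theta\,\mathrm{dist}(i,I)},\ \max_{C\ni x}e^{-\theta\,\mathrm{dist}(i,[j_C,j_C+3])}\Big\}.$$
There are at most $3M$ variables, and a batch involves at most $3m$ of them. Summing a geometric series over the batches gives
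$$\sum_xy^x_i=O(m)\quad\text{for every }i.\tag{2.1}$$
Let $c_0\le\theta/100$ be a small absolute constant, and put
$$h=c_0/m,\qquad A=1/(\beta^2h),\qquad\psi(a)=a-a^2/(4A).$$
Note that $hM=\Theta(m^2)$. Denote the regular blocks of level $j$ by $P_x[j]$ and $\bar P_x[j]$. The mass of each is the smaller solution $a$ of $\psi(a)=y^x_j+y^x_{j+1}$. It equals $e^{\pm\theta}(y^x_j+y^x_{j+1})$ because $A$ is large.

**Groups.** We partition the regular blocks into *groups*. Each group $G$ has a *target* $\nu_G$.

- A clause $C$ has the *clause group* $\{P_x[j_C]:x\in C\}$ with target $a$, and the group $\{\bar P_x[j_C]:x\in C\}$ with target $(|C|-1)a$. Here $a\ge2$ is the common mass of these blocks.
- Every remaining pair $\{P_x[j],\bar P_x[j]\}$ is a group. Its target is the mass of one member.

Each group gets a *zone*, an interval of length $h\nu_G$. The zones of level $j$ are placed disjointly in $[j\Delta+\frac34\theta,\ j\Delta+\theta]$. By (2.1) they fit if $c_0$ is small enough. All blocks of $G$ get the center $s_G$ of its zone as their position. Lemma 2.4 now defines the legs $P_x$ and $\bar P_x$.

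**Background.** The *chord job* of an interval of length $\ell$ has mass $2A\sinh(\ell/2)$, and its position is the center of the interval. For the interval $[u,u']$, it has length $A(e^{u'}-e^u)$ and weight $A(e^{-u}-e^{-u'})$.

The *hole* of $G$ is the interval centered at $s_G$ whose chord job has mass $\nu_G$. Its length is at most $\nu_G/A=\beta^2h\nu_G$, so it lies inside the zone. Remove all holes from $[0,H]$, and cut each remaining interval into polynomially many equal *cells* of length at most $A^{-2}$.

The *background* consists of the chord jobs of the cells and two jobs of mass $A$, at positions $0$ and $H$. Each background job $X$ becomes a leg with one point, of price $\psi(a_X)$, and counts as a regular block. This completes the spider. Every regular block satisfies
$$2Aa_X-\tfrac12a_X^2=2A\,y(X).\tag{2.2}$$

### 2.4. Analysis.

Let $E_0=A^2(H+2)$. In the next two lemmas, $\mathcal R$ is a family of jobs that has the background's mass at each background position, a mass $\mu_G$ at each $s_G$, and no mass elsewhere.

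LEMMA 2.6. *If $\mu_G=\nu_G$ for every group, then $Q(\mathcal R)\le2A\,a(\mathcal R)-E_0+O(\beta^2m^2)$.*

*Proof.* Let $\ell$ range over the lengths of the holes and cells, which tile $[0,H]$. The chart of $\mathcal R$ starts with the segment from $(0,2A)$ to $(A,A)$. It then follows chords of the hyperbola $u\mapsto(Ae^u,Ae^{-u})$, and its last segment ends at $(2Ae^H,0)$. Hence
$$Q(\mathcal R)=2A^2+A^2\sum\sinh\ell .$$
Since $a(\mathcal R)\ge2A+AH$, we have $2A\,a(\mathcal R)-E_0\ge2A^2+A^2\sum\ell$. The difference is at most
$$A^2\sum\ell^3\le H/A^2+\sum_G\nu_G^3/A=O(\beta^2m^2),$$
where we used $\nu_G\le5$ and $\sum_G\nu_G=O(m^3)$. ∎

For the lower bound we designate $O(M)$ groups with $\nu_G\ge2$ as *tested*. In this section they are the clause groups.

LEMMA 2.7. *There is a function $F$ as in Lemma 2.3 such that*
$$\sum_{X\in\mathcal R}a_XF(s_X)-\mathcal E(F)\ge2A\,a(\mathcal R)-E_0+\beta h\sum_{G\text{ tested}}|\mu_G-\nu_G|-O(\beta^2m^2).$$
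*On $[0,H]$, it is $\beta$-Lipschitz and within $\beta h$ of $2A$. For $s\ge H$, it equals $2Ae^{H-s}$.*

*Proof.* For a tested group let $f_G(s)=\max\{0,h-|s-s_G|\}$. This function vanishes outside the zone of $G$ and has integral $h^2$. Let $\eta_G\in\{-1,1\}$ be the sign of $\mu_G-\nu_G$, and define
$$F(s)=2Ae^{-\mathrm{dist}(s,[0,H])}+\beta\sum_{G\text{ tested}}\eta_Gf_G(s).$$
Direct integration gives $\mathcal E(F)=E_0+\beta Ah^2\sum_G\eta_G+O(\beta^2hM)$.

The background contributes to $\sum_Xa_Xf_G(s_X)$ a midpoint sum for $A\int f_G$ with the hole omitted, with error $O(h/A)$. The hole accounts for $\nu_Gh+O(1/A)$ of that integral. Since $1/A=\beta^2h$,
$$\sum_{X\in\mathcal R}a_Xf_G(s_X)=Ah^2+h(\mu_G-\nu_G)+O(\beta^2h).$$
Multiply by $\beta\eta_G$, sum over $G$, add $2A\,a(\mathcal R)$, and subtract $\mathcal E(F)$. ∎

Given a partition into blocks, let $\mathcal I$ be its irregular blocks. Let $z_{x,j}$ be 1 if the partition contains $P_x[j]$ and 0 otherwise. Define
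$$b_x=\sum_{i\in I}(1-z_{x,i-1}-z_{x,i}).$$
Term $i$ records whether point $i$ of $P_x$ lies in an irregular block. The terms are nonnegative, and their alternating sums telescope. Hence
$$|z_{x,j}-z_{x,j'}|\le b_x\quad\text{for all even }j,j'\in I.\tag{2.3}$$
Points with index in $I$ have price at least $m^{-2}$. For $\beta\le1/D$ it follows that
$$\frac A{100}\,y(\mathcal I)\ge h\sum_xb_x\ge\beta h\sum_C\sum_{x\in C}b_x.\tag{2.4}$$

THEOREM 2.8. *Let $Z=\sum_vw_vd_{r,v}+2A\,y(V)-E_0$. Then $Z=O_\beta(m^4)$. The optimal value of the spider is at most $Z+O(\beta^2m^2)$ for a yes-formula and at least $Z+\gamma\beta hM-O(\beta^2m^2)$ for a no-formula.*

*Proof.* The bound on $Z$ follows from $y(V)=O(Am^2)$ and $w_vd_{r,v}=\frac12a_{\{v\}}^2=O(A\,y(\{v\}))$.

Suppose that an assignment satisfies the formula. If $x$ is true, put $P_x$ in the even state and $\bar P_x$ in the odd state. Otherwise do the opposite. Then every group meets its target. The singletons at the ends of these legs have mass $O(e^{-\theta m})$, so all pairs involving them contribute $o(1)$. The upper bound follows from Lemmas 2.2 and 2.6 and (2.2).

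Now take any partition, with regular blocks $\mathcal R$ and irregular blocks $\mathcal I$. For $s\in[0,H]$,
$$Ae^{-s}+Ae^{s-H}+A\int_0^He^{-|s-u|}\,du=2A .$$
Any interval of length $\Delta$ meets the holes in measure at most $\theta$. Omitting the holes therefore loses at most $4\theta A$. Replacing the cells by their chord jobs multiplies the rest by a factor of at least $e^{-1/A^2}$. By Lemma 2.4(iii) and (iv), every $X\in\mathcal I$ thus satisfies
$$\sum_{Y\text{ in the background}}\langle X,Y\rangle\ge2A(1-3\theta)a_X\ge2.01A\,y(X).$$
Discard all other pairs that involve $\mathcal I$, and apply Lemmas 2.3 and 2.7 to $\mathcal R$. By (2.2) and (2.4), the value of the partition in Lemma 2.2 is at least
$$Z-O(\beta^2m^2)+\beta h\sum_C\Big(|\mu_{G_C}-\nu_{G_C}|+\sum_{x\in C}b_x\Big),$$
where $G_C$ is the clause group of $C$.

Declare $x$ true if $z_{x,2m}=1$, and let $C$ be a violated clause. Either $b_x\ge1$ for some $x\in C$, or (2.3) gives $\sum_{x\in C}z_{x,j_C}\ne1$ and hence $|\mu_{G_C}-\nu_{G_C}|\ge2$. A no-formula has at least $\gamma M$ violated clauses. ∎

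## 3. A lower bound for the Euclidean plane.

A spider with many legs does not embed in the plane with small distortion. We imitate each leg by a tiny cluster of nested grids instead. Different parts of a cluster can then be in different states, so the variables become fractional. We restore integrality by placing some clusters away from the origin, where a fractional state costs an extra trip.

### 3.1. Divisible legs.

DEFINITION 3.1. *A* divisible instance *is a set of legs, each with a* site *on the half-line $[0,\infty)$. A* portion *is a block whose length, weight, and price are multiplied by a fraction in $(0,1]$. A* schedule *is a finite sequence of portions in which, for every point, the fractions of the portions containing it sum to 1. The repairman starts at 0 and makes a* move *along the half-line whenever the next portion has a different site. The cost is the area under the chart, in which moves are horizontal segments.*

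Thus the weight of a portion is charged at the midpoint of its time interval.

We repeat the construction of section 2.3 with $\psi(a)=a$ and with all legs at site 0. For every clause $C$ and every $x\in C$ we make the following changes. Let $j=j_C+2$. If $(C,x)$ is the $i$th such pair in its batch, where $1\le i\le3m$, let $s=j\Delta+3hi$.

First, raise the price of point $j$ of $P_x$ from $1$ to $1+\theta$. Then $P_x[j-1]$ and $P_x[j]$ have mass $2+\theta$, while $\bar P_x[j-1]$ and $\bar P_x[j]$ have mass 2.

Second, add a two-point leg, called a *switch*, with prices $\theta$ and $2$ and with
$$p_1=\frac{\theta(2+\theta)}{4+\theta}e^s,\qquad p_2=(2+\theta)e^s,\qquad\omega_1=\frac{\theta^2}{p_1},\qquad\omega_2=\frac4{p_2}.$$
Since $\omega_1+\omega_2=(2+\theta)e^{-s}$, each of its three blocks has mass equal to its price. All three count as regular. The site of the switch is
$$R=\frac{\tau e^s}{2A},\qquad\text{where }\ \tau=\frac{\beta h}{1000}.$$

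Third, replace the two groups of $x$ on levels $j-1$ and $j$ by three *switch groups*. The position of each is that of the switch block in it.

| Members | Position $s_G$ | Target |
|---|---|---|
| $P_x[j]$, switch block $\{1,2\}$ | $s$ | $2+\theta$ |
| $\bar P_x[j]$, switch block $\{2\}$ | $s+\ln(1+\theta/2)$ | $2$ |
| $P_x[j-1]$, $\bar P_x[j-1]$, switch block $\{1\}$ | $s-\Delta+\ln\frac{4+2\theta}{4+\theta}$ | $2+\theta$ |

Their zones again have length $h\nu_G$ and center $s_G$. Since $c_0\le\theta/100$, these zones are disjoint, and those of a level $j'$ lie in $[j'\Delta,\ j'\Delta+\frac34\theta)$. Hence they avoid all other zones. The legs, holes, and background are now defined as before, and Lemmas 2.6 and 2.7 remain valid. The tested groups are the clause groups and the groups in the first row of the table.

The *fare* of a switch group $G$ is $2RAe^{-s_G}$. It equals $\tau$ for the first row. The other two fares add up to $\tau'=\tau(6+\theta)/(2+\theta)\in(2\tau,3\tau)$. Put
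$$\tau_C=\tau'+(|C|-1)\tau<5\tau,\qquad Z'=2A\,y(V)-E_0+\sum_C\tau_C=O_\beta(m^4).$$

### 3.2. Analysis.

LEMMA 3.2. *For a yes-formula, some schedule with all fractions equal to 1 costs at most $Z'+O(\beta^2m^2)$.*

*Proof.* Choose the states as in Theorem 2.8. In a switch of $x$, use $\{1\}$ and $\{2\}$ if $x$ is true, and $\{1,2\}$ otherwise. Every group meets its target. Sort the blocks by position. By Lemma 2.6, the cost without moves is at most $2A\,y(V)-E_0+O(\beta^2m^2)$.

Make a round trip from site 0 for each switch block. By the chart in Lemma 2.6, the weight remaining during the trip for group $G$ is at most $(A+O(1))e^{-s_G}$. (The end singletons not yet served weigh $o(1)e^{-s_G}$.) The trip therefore costs at most $1+O(1/A)$ times the fare. The fares paid for clause $C$ sum to $\tau_C$. ∎

LEMMA 3.3. *For a no-formula, every schedule costs at least $Z'+\gamma\tau M-O(\beta^2m^2)$.*

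*Proof.* Let $\mathcal R$ and $\mathcal I$ be the regular and irregular portions, and take $F$ from Lemma 2.7. Let $z_{x,j}$ be the total fraction of $P_x[j]$. Inequalities (2.3) and (2.4) still hold.

**A clock.** The lower convex hull of the chart cuts the sequence of portions and moves into *runs*. View each run $U$ as one job. The positions $s_U$ are nondecreasing. They are nonnegative because all portions have nonnegative positions. The cost is at least the area under the hull, which by Lemma 2.3 is at least $\sum_Ua_UF(s_U)-\mathcal E(F)$.

Give every portion and move in $U$ the *clock value* $\sigma=\min\{s_U,H\}$. If $s_U\le H$ and the moves in $U$ have total length $\ell$, then
$$a_U=\tfrac12\big(p_Ue^{-\sigma}+w_Ue^{\sigma}\big)=\sum_{X\in U}a_X\cosh(s_X-\sigma)+\tfrac12\ell e^{-\sigma}.$$
If $s_U>H$, then
$$a_UF(s_U)=2Ae^Hw_U\ge F(H)\sum_{X\in U}a_X\cosh(s_X-H).$$
For a portion $X$ with clock value $\sigma$, put $d_X=s_X-\sigma$. Since $F\ge A$ on $[0,H]$,
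$$F(\sigma)\cosh d_X\ge F(s_X)-\beta|d_X|+\tfrac12Ad_X^2\ge F(s_X)-\beta^2/A+\tfrac14Ad_X^2 .$$
The regular portions have total mass $O(Am^2)$, so the term $\beta^2/A$ costs them $O(\beta^2m^2)$ in all. An irregular portion contributes at least $(2A-1)a_X\ge2.01A\,y(X)$. By Lemma 2.7 and (2.4), the cost is at least $2A\,y(V)-E_0-O(\beta^2m^2)$ plus
$$\beta h\sum_{G\text{ tested}}|\mu_G-\nu_G|+\beta h\sum_C\sum_{x\in C}b_x+\frac A4\sum_{X\in\mathcal R}a_Xd_X^2+\frac12\sum_{\text{moves with }\sigma<H}\ell e^{-\sigma}F(\sigma),\tag{3.1}$$
where $\ell$ now denotes the length of a move.

**Charging.** A clause $C$ receives the following terms of (3.1):

- its own terms in the first two sums;
- the terms of portions whose positions lie in the zones of its switch groups;
- the terms of moves whose clock values lie in those zones.

No term is used twice. Let $\zeta=1/100$, and call a portion *punctual* if $|d_X|<h/10$. Call $C$ *clean* if

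(a) $b_x\le\zeta$ for all $x\in C$;

(b) $|\mu_G-\nu_G|\le\zeta$ for all its tested groups;

(c) the unpunctual regular portions in the zones of its switch groups have total mass below $\zeta\theta$.

For small $\beta$, a clause that is not clean receives at least
$$\min\{\beta h\zeta,\ Ah^2\zeta\theta/400\}=10\tau\ge\tau_C+\tau .$$

**Clean clauses.** Let $C$ be clean, and suppose that the switch block of one of its groups $G$ is used with total fraction at least $\zeta$. By (c), some portion of that block is punctual. On each side of $s_G$, the background at distance between $0.3h$ and $0.9h$ has mass at least $Ah/2\ge1$. So it also contains a punctual portion.

The clock is nondecreasing. Hence the repairman goes from site 0 to the switch and back while the clock is in $(s_G-h,s_G+h)$. These moves contribute at least $1-2h$ times the fare of $G$. We may ignore the factor $1-2h$, because the total loss is $O(h\tau M)=O(m)$.

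Let $u_x$ be the total fraction of block $\{2\}$ in the switch of $(C,x)$. Then $\{1\}$ has fraction $u_x$ and $\{1,2\}$ has fraction $1-u_x$. Condition (b) gives
$$|z_{x,j_C+2}-u_x|\le\zeta/2,\qquad\Big|\sum_{x\in C}z_{x,j_C}-1\Big|\le\zeta/2 .$$
By (a) and (2.3), $|z_{x,j}-u_x|\le3\zeta/2$ for all even $j\in I$. Therefore $|\sum_{x\in C}u_x-1|\le5\zeta$.

A switch contributes $\tau$ if $u_x\le1-\zeta$, and it contributes a separate $\tau'$ if $u_x\ge\zeta$. Declare $x$ true if $z_{x,2m}\ge1/2$. There are two cases.

- Some $u_x$ lies in $[\zeta,1-\zeta]$. Then $C$ receives at least $\tau'+|C|\tau=\tau_C+\tau$.
- No $u_x$ lies in this interval. Then exactly one exceeds $1-\zeta$, so $C$ is satisfied and receives at least $\tau_C$.

Thus every clause receives at least $\tau_C$, and every violated clause receives at least $\tau_C+\tau$. ∎

### 3.3. Embedding in the plane.

LEMMA 3.4. *There is a weighted instance in the plane with $2^{O(m^2\log m)}$ points such that the following holds for all $T\le m^5$.*

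(i) *A schedule of cost $T$ with all fractions equal to 1 yields a tour of cost at most $T+1$.*

(ii) *A tour of cost $T$ yields a schedule of cost at most $T+1$.*

*Proof.* The divisible instance has polynomially many points, each of weight at most $A$. Let $\xi=m^{-c}$ for a sufficiently large constant $c$. For a given leg, put
$$k=\lceil\xi^{-3}\max\{1,p_1\}\rceil,\qquad\lambda_i=(p_i-p_{i-1})/k^{2i},\qquad p_0=0 .$$
Then $\lambda_{i+1}=O(\lambda_i/k^2)$.

The *cluster* of the leg is a complete $k^2$-ary tree whose depth is the number of points on the leg. Each node of depth $i\ge1$ is an input point of weight $\omega_i/k^{2i}$. The root of the $t$th cluster is placed at $(R,t\xi)$, where $R$ is its site, and the origin is $(0,0)$. A node of depth $i-1$ placed at $u$ has its children at $u+\lambda_i\{1,\dots,k\}^2$.

For $P_x$ and $\bar P_x$, the number $k$ is polynomial in $m$ and the depth is $O(m^2)$. For the other legs, $k=2^{O(m^2)}$ and the depth is at most 2. This bounds the number of points.

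(i) Consider a block with outermost point $t$. Traverse its cluster depth first down to depth $t$, visiting the children of each node in snake order. This closed walk has length
$$\sum_{i\le t}k^{2i-2}\big(k^2+O(k)\big)\lambda_i=(1+O(\xi))\,p_t .$$
In one of its two directions, the weighted mean arrival time of the block's nodes is at most half its length. Concatenate these walks. The vertical travel between clusters adds $\xi\cdot\mathrm{poly}(m)$ to the cost, where the polynomial does not depend on $c$.

(ii) Define a tree metric as follows. Give the edge above each node of depth $i$ the length $\lambda_i/2$, and attach each root to the half-line at its site. Every cluster has radius at most $\xi^2$ in both metrics. The descendants of a node of depth $i$ are within $O(\lambda_i/k)$ of it in both metrics.

In the plane, a node of depth $i$ is at least $\lambda_i$ away from its parent and from its siblings. Two roots with sites $R,R'$ are at least $\max\{|R-R'|,\xi\}$ apart, and the same holds for a root and the origin. Hence every Euclidean distance is at least $1-O(\xi)$ times the tree distance, and it suffices to consider a walk in the tree.

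Cut every excursion from a cluster root into pieces of length $\xi$, the last one possibly shorter. At each cut, insert a detour to that root and back. Completion times grow by a factor of at most $1+2\xi$. Each piece is now a closed walk of length at most $2\xi$.

Consider one such piece, in a cluster with $n'$ leaves. For each leaf, let $B$ be the set of depths of its ancestors (itself included) that are first visited in this piece. If $B\ne\emptyset$, create a portion of $B$ with fraction $1/n'$.

These portions have the same total weight as the nodes first visited. Their total length is at most that of the piece. Indeed, the leaves below a node of depth $i$ pay at most $\lambda_i$ in total for the increment $p_i-p_{i-1}$, and they pay only if the piece traverses the edge above that node, which it then does twice.

Every leaf has one ancestor at each depth, so replacing all pieces by their portions gives a schedule. This replacement delays no weight by more than $2\xi$. The total error is again $\xi\cdot\mathrm{poly}(m)$. ∎

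### 3.4. The running time bound.

THEOREM 3.5. *Let $c\ge1$. Suppose that the unweighted TRP on spiders, or the unweighted TRP in the Euclidean plane, has a deterministic $(1+\epsilon)$-approximation scheme that runs in time $2^{O(1/\epsilon^c)}$ times a polynomial in the input size. Then 3SAT with $N$ clauses can be decided in time $2^{N^{2c/3}\log^{O(1)}N}$. In particular, under* (SH) *no such scheme exists for $c<3/2$.*

*Proof.* Apply Lemma 2.5, and then Theorem 2.8 or Lemmas 3.2–3.4. The gain for a no-formula is $\Omega(\beta m^2)$ and the errors are $O(\beta^2m^2)$. Fix a sufficiently small $\beta$. The two cases then differ by $\Omega(m^2)$ at a computable threshold of order at most $m^4$. So for some $\epsilon=\Theta(m^{-2})$ they differ by a factor of at least $1+3\epsilon$.

All weights and all distances between distinct points lie in $[2^{-b},2^b]$ for some $b=\Theta(m^2\log m)$. Multiply the weights and the edge lengths or coordinates by $2^{2b}$, and round them to integers. This changes each weight and distance by a relative amount $O(2^{-b})$, which is negligible. Finally, replace a point of weight $w$ by $w$ coincident points.

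The unweighted instance is built in time $2^{O(m^2\log m)}$, and a $(1+\epsilon)$-approximation decides the formula. The total time is $2^{O(m^{2c}+m^2\log m)}$, where $m^3\le N\log^{O(1)}N$. ∎

## 4. A matching approximation scheme for trees.

Let $\epsilon\le1/2$ and $\kappa=\lceil\sqrt{\epsilon^{-1}\log(1/\epsilon)}\rceil$. By adding edges of length zero we may assume that the tree has maximum degree 3. Let $n$ be its number of vertices.

In this section a walk is a sequence of *steps*: edge traversals, waits, and instantaneous services. Its cost is the weighted sum of the service times.

### 4.1. Few traversals per edge.

The technique of [2] gives the next lemma with $O(1/\epsilon)$ traversals. The improvement to $O(\kappa)$ is what makes the exponent tight.

LEMMA 4.1. *Let a walk of length $P$ serve total weight $W$. There is a walk of length at most $P$, with the same ends and the same served vertices, that traverses each edge $O(\kappa)$ times and costs at most $O(\epsilon)PW$ more.*

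*Proof.* To *straighten* a subwalk is to replace it by a shortest walk with the same ends and the same vertex set. The new subwalk uses each edge at most twice and no more often than before. The cost grows by at most the length of the subwalk times the weight it serves. This settles the case $PW=0$, so scale to $P=W=1$.

**Preparation.** Cut the walk into $O(1/\epsilon)$ subwalks, each a single traversal or of length at most $\epsilon$, and straighten them. This costs at most $\epsilon$. Now each edge is used $O(1/\epsilon)$ times.

Root the tree. Repeatedly choose a deepest vertex whose remaining subtree has served weight at least $\epsilon$, and remove that subtree. Close the chosen set under lowest common ancestors, and *mark* all edges incident to it. There are $O(1/\epsilon)$ marked edges. Each component left by deleting them touches at most three of them, and it is a single vertex or has weight below $\epsilon$.

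**Merging.** Process the marked edges from the bottom up. Let $uv$ be the current edge, with $u$ the parent. Between its first and last moment at $u$, the walk splits into *loops*, that is, minimal closed subwalks at $u$. A service of $u$ is a loop by itself.

A loop $X$ has *size* $|X|=p_X+w_X$ and *direction* $\rho_X=w_X/|X|$, with $\rho_X=0$ if $|X|=0$. Changing the order of adjacent loops from $X,Y$ to $Y,X$ changes the cost by
$$p_Yw_X-p_Xw_Y=|X||Y|(\rho_X-\rho_Y).$$

While more than $\kappa$ loops use $uv$, do the following. Sort all loops at $u$ by nonincreasing direction, which does not increase the cost. The total size is at most 2, and the directions lie in $[0,1]$. So among the loops that use $uv$, there are two consecutive ones for which both the difference in direction and the total size between them are at most $3/\kappa$.

Move the smaller of these two next to the other. If its size is $z$, this costs at most $9z/\kappa^2$. Then merge the two loops by turning the steps $v\to u\to v$ between them into waits at $v$ of the same lengths.

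**The cost of merging.** Each merge removes two traversals of a marked edge, and no operation adds a traversal. So there are $O(\epsilon^{-2})$ merges. Those with $z<\epsilon^2$ have $\sum z=O(1)$.

A merged loop is never cut later. Its interior lies in the subtree of $v$, and all later operations take place at vertices outside that subtree. Hence, from one merge in which a given step is on the smaller side to the next, the size of that side at least doubles. A step is therefore on the smaller side in $O(\log(1/\epsilon))$ merges with $z\ge\epsilon^2$.

Summing over the steps gives $\sum z=O(\log(1/\epsilon))$. All merges together cost $O(\log(1/\epsilon)/\kappa^2)=O(\epsilon)$.

**Unmarked edges.** Each marked edge is now traversed at most $2\kappa+2$ times. So each component contains $O(\kappa)$ maximal subwalks. Delete the waits and straighten these subwalks in every component that has an edge. This costs at most $\epsilon$. ∎

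### 4.2. Dynamic programming.

LEMMA 4.2. *Let $U\subseteq V$, $L>0$, and $2\le\delta\le2^{O(1/\epsilon)}$ be given. Suppose that some closed walk from $r$ of length at most $4\delta L$ serves $U$ at cost $T$. Then we can find a closed walk from $r$ of length at most $9\delta L$ that serves $U$ at cost*
$$(1+O(\epsilon))\,T+O(L\,w(U)),$$
*in time $2^{O(\kappa\log\delta\,\log(1/\epsilon))}$ times a polynomial in the input size.*

*Proof.* Cut the walk at times $L,2L,4L,\dots$, treating a traversal in progress at such a time as a piece by itself. Apply Lemma 4.1 to the other pieces. The length of such a piece is at most $L$ or at most each service time in it. Hence the cost grows by $O(\epsilon)(T+L\,w(U))$. The resulting *reference walk* uses each edge at most $K=O(\kappa\log\delta)$ times.

**Rounding.** Round edge lengths down to multiples of $L/((4K+2)n)$ and weights down to multiples of $w(U)/(n\delta)$. Consider a walk of rounded length at most $8\delta L$ that uses each edge at most $4K+2$ times. Undoing the rounding adds at most $L$ to its length and $O(L\,w(U))$ to its cost. From now on we use the rounded data.

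**The hierarchy.** Split the tree recursively into connected *parts* by deleting one edge at a time.

- If a part has at most three boundary edges, choose an edge that leaves at most $3/4$ of its vertices on either side.
- If it has four, choose an edge that separates two of them from the other two.

Such edges exist because the maximum degree is 3. The hierarchy has height $O(\log n)$, and every part has at most four boundary edges. So the reference walk meets a part in at most $2K+1$ maximal subwalks.

**The table.** A *partial solution* for a part is a sequence of at most $2K+1$ walks inside it that together serve its vertices from $U$. Each walk has length at most $8\delta L$, and its ends are $r$ or ends of boundary edges. The *value* is the sum of the costs of the walks, each started at time 0.

The *signature* lists, for each walk, its ends and its length and weight rounded up to powers of $1+\eta$, with zero kept as zero. Here $\eta=\Theta(\epsilon/\log n)$. For each signature we store the partial solution of least value among those generated.

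For a single vertex we generate all partial solutions. For a larger part we take a stored solution of each child, interleave the two sequences, and join some consecutive walks by the splitting edge where their ends allow it. There are $2^{O(K)}$ ways to do this, and the splitting edge is used at most $4K+2$ times.

**Correctness.** We claim that a part of height $g$ stores a solution with the same ends as the reference subwalks, with each length and weight at most $(1+\eta)^g$ times theirs, and with value at most $(1+\eta)^{2g}$ times theirs.

To see this, combine the children's solutions as the reference walk does. Lengths and weights add. The new value is the sum of the old values and of products of a length and a weight. Passing to the stored solution with the same signature does not increase the value, and it increases lengths and weights by a factor of at most $1+\eta$.

Choose $\eta$ so that $(1+\eta)^{2g}\le1+\epsilon$ at all heights. Then the length bound $8\delta L$ is never violated in this argument. For the whole tree we return the best stored solution that is a single closed walk from $r$.

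**Running time.** There are $(\epsilon^{-1}\log n)^{O(K)}$ signatures. Since $(\ln n)^t\le t!\,n$ for every positive integer $t$, this is at most $2^{O(K\log(1/\epsilon))}n$. ∎

### 4.3. The decomposition.

The decomposition in [13] gives $\log\delta=O(1/\epsilon^2)$, whereas we need $O(1/\epsilon)$. We use the same kind of partition, but we also average the cost of returning to the origin over the shift. We may ignore points of weight zero and points at distance zero from $r$.

**Algorithm TREE-TRP:**

1) **Initial tour:** Run the polynomial time constant factor approximation for the weighted TRP from [1]. Let $C_v$ be its completion times.
2) **Partition:** Let $q=\lceil1/\epsilon\rceil$. For a shift $b\in\{0,\dots,q-1\}$, put $t_i=2^{qi+b}$ for $i\in\mathbb Z$, and let $V_i=\{v:t_i\le C_v<t_{i+1}\}$.
3) **Subproblems:** Apply Lemma 4.2 to each nonempty $V_i$, with $L=t_i$ and $\delta=2^q$.
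4) **Output:** Concatenate the walks in order of $i$. Return the best result over all shifts.

THEOREM 4.3. *The weighted TRP on trees has a deterministic $(1+\epsilon)$-approximation that runs in time $2^{O((\epsilon^{-1}\log(1/\epsilon))^{3/2})}$ times a polynomial in the input size.*

*Proof.* The running time follows from Lemma 4.2. Let $t(x)$ be the largest $t_i$ that is at most $x$. Its average over the shifts is at most $2x/q$. Let $C^*_v$ be the completion times of an optimal tour.

For $V_i$, consider the following walk. Follow the optimal tour to the last vertex it reaches by time $t_{i+1}$, and return to $r$. Then follow the initial tour to its last point of $V_i$, and return again. This walk has length at most $4t_{i+1}=4\delta L$. It serves $v\in V_i$ at time $C_v^*$ if $C^*_v\le t_{i+1}$, and otherwise by time $3t_{i+1}\le3t(C_v^*)$. So Lemma 4.2 applies with
$$T\le\sum_{v\in V_i}w_v\big(C_v^*+3t(C_v^*)\big).$$
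The earlier walks delay $v\in V_i$ by at most $\sum_{j<i}9t_{j+1}\le18\,t(C_v)$. The total cost is therefore at most
$$(1+O(\epsilon))\,\mathrm{OPT}+O\Big(\sum_vw_v\big(t(C_v)+t(C_v^*)\big)\Big).$$
Its average over the shifts is $(1+O(\epsilon))\,\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

## 5. Consequences and variants.

Sitters [13] calls an instance *$\delta$-bounded* if the tour starts at a given time $L$ and some path from $r$ of length at most $\delta L$ visits all points of positive weight. His schemes rest on a reduction to such instances with $\delta$ exponential in a power of $1/\epsilon$. Under (SH), that power cannot be made smaller than 1.

COROLLARY 5.1. *Assume* (SH) *and let $0<c<1$. There is no reduction, running in time polynomial in the input size and $1/\epsilon$, from $(1+\epsilon)$-approximating the TRP on trees to $(1+\Omega(\epsilon))$-approximating $\delta$-bounded tree instances with $\log\delta=O(1/\epsilon^c)$.*

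*Proof.* By [13, Lemma 2.3], a $\delta$-bounded instance has a $(1+\epsilon)$-approximate closed tour of length at most $5\delta L/\epsilon$. Apply Lemma 4.2 with $\epsilon L$ and $2\delta/\epsilon^2$ in place of $L$ and $\delta$. This gives a $(1+O(\epsilon))$-approximation in time $2^{O(\epsilon^{-c-1/2}\log^{3/2}(1/\epsilon))}$ times a polynomial. Combined with the reduction, it contradicts Theorem 3.5. ∎

The weighted spider of section 2 has polynomial size after rounding. So the same reduction shows that the weighted TRP is $\mathcal{NP}$-hard on spiders.

Our bounds match only for trees. For the plane and for planar graphs, it remains open whether the exponent $3/2$ can be attained. We also do not address the scheme of [13] for scheduling with interval orders.
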